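\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xurl}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Rev}{\operatorname{Rev}}

\title{A Short Proof of the Revenue Bounds for Exponential EIP-1559}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Felten and Fritsch studied the cheapest way to use a fixed amount of gas
under exponential EIP-1559. With one gas target, they showed that a simply
structured strategy is optimal. With two targets, empty initial backlogs and
average usage at least the lower target, they showed that a simply structured
strategy is optimal up to an explicit factor.

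We prove both theorems, under the original assumptions, by one short argument.
The cumulative usage of the structured strategy is written down as the maximum
of three lines, and its revenue is bounded by a counting argument and the AM--GM
inequality. The two target theorem no longer relies on the single target one.

The argument also gives a two target factor that is never worse than the
original and does not depend on the adjustment rate of the higher target. For the
practical parameters considered by Berger, Felten and Fritsch, the factor drops
from about $1.067$ to below $1.0001$.
\end{abstract}

\section{Introduction}

EIP-1559 \cite{eip1559} prices the gas of a blockchain by feedback: the price
goes up after a block that exceeds a \emph{gas target}, and down after a block
that falls short of it. In the exponential version \cite{feist}, the mechanism
keeps a \emph{backlog} of gas used in excess of the target and charges a price
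exponential in that backlog. Some chains keep two backlogs, a slow one with a low
target and a fast one with a high target.

Berger, Felten and Fritsch \cite{bff} proposed to tune such mechanisms so that
excessive usage over a time window is unaffordable, however the gas is spread
over the window. This calls for the minimum revenue over all ways of spreading
it. Their two main theorems reduce the minimization to a small class of
strategies, exactly for one target and approximately for two. Their proofs reach
that class through a sequence of transformations, each with its own analysis.
Our goal is to reach it in one step.

\subsection{Our Contributions}

We give self-contained proofs of Theorems 3.1 and 4.1 of \cite{bff}, which keep
their numbers here. The proofs have two ingredients.

\paragraph{Writing Down the Structured Strategy}
Given a strategy $G$, we read off three lines from its cumulative gas usage.
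Their maximum is the cumulative usage of a new strategy $\bar G$. The required
shape of $\bar G$ follows from the slopes of the lines.

\paragraph{Comparing Prices on Average}
Take a round in which $\bar G$ uses the full gas limit $L$, and ask what $G$ pays
for the same $L$ gas units. Ignore the price floor for the moment. Suppose that in
$G$ the first $t$ of these units share a round with $s$ earlier units, so that
$s+t\le L$. Compared with $\bar G$, these $t$ units see a backlog that is smaller
by at most $s$, and the other $L-t$ see one that is larger by at least $t$. Since
\[
ts\le (L-t)\,t,
\]
the average backlog is at least as large in $G$. By the AM--GM inequality, so is
the average price.

\paragraph{Results}
For a single target this comparison loses nothing, and it yields the structure
theorem for every initial backlog. For two targets we assume, as in \cite{bff},
that the backlogs start empty and that average usage is at least the lower
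target. The comparison then loses only through the slow backlog. This yields the
approximation theorem, with a factor $\rho$ that is at most the original factor
$1/c$.

\subsection{Structure of the Paper}
Section~\ref{sec:prelim} defines the mechanisms and the envelope construction.
Section~\ref{sec:single} proves two lemmas and deduces the single target theorem.
Section~\ref{sec:two} deduces the two target theorem from the same lemmas.
Appendix~\ref{app} uses them once more to recover the remaining theorem of
\cite{bff}, on targets whose sum is at least the gas limit.

\subsection{Related Work}
The only earlier proofs we know of are those in \cite{bff}. The single target
proof there is a lexicographic descent, driven by a cancellation lemma and three
propositions on moving gas between adjacent rounds. The two target proof delays
gas, applies the single target theorem to a prefix while tracking its final
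price, and repairs that prefix by repeated unit transfers. A lemma with two
inductive claims then bounds the cost of the delay. We use none of these results.

We do borrow three ideas from \cite{bff}: matching the gas units of two strategies
by rank, averaging a non-decreasing per-unit loss over a round, and the one-unit
transfer that gives item 5 of Theorem~\ref{thm:single}. The main difference is that
\cite{bff} compares prices for each matched unit separately, whereas we compare
averages over a round of $\bar G$.

The backlog update is Lindley's recursion \cite{lindley}. Viewing a backlog as the
gap between a cumulative curve and a line, as in \eqref{eq:lower} and
\eqref{eq:upper} below, is standard in network calculus \cite{lbt}.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{bff}. Fix positive integers $n$ (the number of rounds)
and $L$ (the gas limit), and an average usage $U\in[0,L]$ such that $N:=nU$ is an
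integer. The set $\mathcal G$ of \emph{feasible strategies} consists of all
$G=(g_1,\dots,g_n)\in\{0,\dots,L\}^n$ with sum $N$. If $p_i$ is the gas price in
round $i$, then
\[
\Rev(G):=\sum_{i=1}^n p_ig_i ,
\]
and $G$ is \emph{optimal} if it minimizes $\Rev$ over $\mathcal G$.

Write $[u]_+=\max\{u,0\}$. A \emph{backlog} $z$ has an integer target $0<T<L$ and
an integer initial value $z_1\ge0$, and evolves by
\[
z_{i+1}=[z_i+g_i-T]_+ .
\]
It is \emph{truncated} in round $i$ if $z_i+g_i-T<0$. Let $C_k=g_1+\dots+g_k$,
with $C_0=0$. Then
\begin{equation}\label{eq:lower}
z_{k+1}\ \ge\ z_{r+1}+C_k-C_r-(k-r)T\qquad(0\le r\le k\le n),
\end{equation}
with equality if there is no truncation in rounds $r+1,\dots,k$.

\subsection{The Single Target Mechanism}
This mechanism has one backlog $z$ with target $T$, an adjustment rate $A>0$ and a
minimum price $p_{\min}>0$. It charges
\[
p_i=p_{\min}\exp\bigl(z_i/(AT)\bigr).
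\]

\subsection{The Two Target Mechanism}
This mechanism has backlogs $\ell$ and $h$, with targets $T_\ell<T_h$ and
adjustment rates $A_\ell>A_h>0$. It charges
\[
p_i=p_{\min}\exp(a\ell_i+bh_i),\qquad
a:=\frac1{A_\ell T_\ell},\quad b:=\frac1{A_hT_h}.
\]

\subsection{Envelopes}
A \emph{line} is a function $k\mapsto\mu+\alpha k$ on $\{0,\dots,n\}$ with
$\mu\in\mathbb Z$ and slope $\alpha\in\{0,\dots,L\}$. It \emph{lies below}
$G\in\mathcal G$ if its value at every $k$ is at most $C_k$. The following lines
lie below $G$:
\begin{itemize}
\item the \emph{zero line} $k\mapsto0$;
\item the \emph{limit line} $k\mapsto N-(n-k)L$;
\item the \emph{support line} of a backlog $z$ with target $T$, defined by
\[
\Lambda(k):=\mu+kT,\qquad \mu:=\min\{-z_1,\ C_1-T,\ \dots,\ C_n-nT\}.
\]
\end{itemize}

Take finitely many lines whose pointwise maximum $\bar C_k$ satisfies $\bar C_0=0$
and $\bar C_n=N$. Their \emph{envelope} is the strategy $\bar G$ with
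$\bar g_k=\bar C_k-\bar C_{k-1}$. Bars mark the backlogs and prices of $\bar G$,
which starts from the same initial backlogs as $G$. A line is \emph{active} at $k$
if it attains the maximum there. As it is at most $\bar C$ at $k\pm1$,
\begin{equation}\label{eq:slope}
\bar g_k\le\alpha\le\bar g_{k+1}\qquad
\text{if a line of slope $\alpha$ is active at $k$,}
\end{equation}
omitting the left inequality for $k=0$ and the right one for $k=n$. Hence
\emph{$\bar G$ is feasible and non-decreasing, its entries lie between the
smallest and largest slopes, and at most one entry lies strictly between any two
consecutive slopes.}

If one of the lines is the support line $\Lambda$ of $z$, then
\begin{equation}\label{eq:upper}
\bar z_{k+1}\ \le\ \bar C_k-\Lambda(k)\qquad(0\le k\le n).
\end{equation}
This follows by induction, because the right side starts at $-\mu\ge z_1$, changes
by $\bar g_k-T$ in round $k$, and is never negative. In particular,
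$\bar z_{k+1}=0$ whenever $\Lambda$ is active at $k$.

\section{The Single Target Mechanism}
\label{sec:single}

In this section we prove the following theorem of \cite{bff}.

\begin{theorem}\label{thm:single}
The single target mechanism, with any integer initial backlog $z_1\ge0$, has an
optimal strategy such that:
\begin{enumerate}
\item $g_1\le\dots\le g_n$.
\item At most one $g_i$ lies strictly between $0$ and $T$.
\item At most one $g_i$ lies strictly between $T$ and $L$.
\item If $i$ is the earliest round with $g_i\ge T$, then $p_i=p_{\min}$ or all
later rounds use $L$.
\item If $i$ is the earliest round with $p_i=p_{\min}$, then $g_i\ge T$ or at most
one round uses more than $T$.
\end{enumerate}
\end{theorem}

We first prove two lemmas. They do not mention prices, so they apply to both
mechanisms.

Let $G\in\mathcal G$ and let $\bar G$ be an envelope. Number the gas units
$1,\dots,N$ in order of use. In $G$, unit $y$ is used in the round $i=i(y)$ with
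$C_{i-1}<y\le C_i$. Its \emph{offset}
\[
x(y):=y-1-C_{i(y)-1}\in\{0,\dots,L-1\}
\]
counts the units before it in that round. Now fix a round $j$ of $\bar G$. It uses
$m:=\bar g_j$ units, namely those in
\[
W:=\{\bar C_{j-1}+1,\dots,\bar C_j\}.
\]
For $y\in W$ and a backlog $z$ with target $T$, put
\[
\delta_T(y):=C_{i(y)-1}-\bar C_{j-1}+\bigl(j-i(y)\bigr)T .
\]
If $\bar z$ is not truncated before round $j$, then \eqref{eq:lower} with $r=0$,
applied to both strategies, gives
\begin{equation}\label{eq:gap}
z_{i(y)}-\bar z_j\ \ge\ \delta_T(y).
\end{equation}
The first lemma lets us use \eqref{eq:gap} in the presence of truncation.

\begin{lemma}\label{lem:gap}
Suppose that the lines defining $\bar G$ include the support line $\Lambda$ of
$z$, and that those steeper than $\Lambda$ lie below $G$. If $\bar z_j>0$, then
\eqref{eq:gap} holds for every $y\in W$.
\end{lemma}

\begin{proof}
Let $r=0$ if $\Lambda(0)=-z_1$, and otherwise choose $r\ge1$ with $\Lambda(r)=C_r$.
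In both cases $z_{r+1}\ge C_r-\Lambda(r)$. Write $i=i(y)$. If $i>r$, then
\eqref{eq:lower} gives $z_i\ge C_{i-1}-\Lambda(i-1)$. Subtracting \eqref{eq:upper}
at $k=j-1$ gives \eqref{eq:gap}.

If $i\le r$, then $y\le C_r=\Lambda(r)\le\bar C_r$, so $j\le r$. No steeper line
exceeds $\Lambda(r)=C_r$ at $r$, so a line of slope at most $T$ is active at $r$.
Thus $\bar g_1\le\dots\le\bar g_r\le T$, and $\bar z_1\ge\dots\ge\bar z_j>0$. So
$\bar z$ is not truncated before round $j$, and \eqref{eq:gap} holds again.
\end{proof}

The second lemma is the counting argument from the introduction. It includes a
surcharge $\sigma$ on units with a large offset, which is needed only when
$m+T<L$.

\begin{lemma}\label{lem:avg}
Suppose that $\bar C_{j-1}\le C_{j-1}$ and $\bar C_j\le C_j$. Let $\sigma\ge0$ be a
function on $\{0,\dots,L-1\}$ with $\sigma(x)\ge x-T$ for all $x\ge m+T$. Then
\[
\sum_{y\in W}\bigl(\delta_T(y)+\sigma(x(y))\bigr)\ \ge\ 0 .
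\]
In particular, $\sum_{y\in W}\delta_T(y)\ge0$ if $m+T\ge L$.
\end{lemma}

\begin{proof}
We may assume $m>0$. Since $\bar C_j\le C_j$, every $y\in W$ has $i(y)\le j$. Let
$i$ be the round in which $G$ uses the first unit of $W$, and let
$s=\bar C_{j-1}-C_{i-1}$ be the offset of that unit. If $s=0$, every term is
non-negative. Otherwise $C_{i-1}<\bar C_{j-1}\le C_{j-1}$, so $i<j$, and the units
of $W$ in round $i$ have $\delta_T\ge T-s$.

These units have offsets $s,s+1,\dots$; let $t$ be the number of them with offset
less than $m+T$. If $t>0$, then $s+t\le m+T$, so each of these $t$ units
contributes at least $T-s\ge t-m$. Each of the other $m-t$ units of $W$
contributes at least $t$:
\begin{itemize}
\item a unit in round $i$ with offset $x\ge m+T$ contributes at least
$(T-s)+(x-T)=x-s\ge t$;
\item a unit in a later round contributes at least $C_i-\bar C_{j-1}\ge t$.
\end{itemize}
The sum is therefore at least $t(t-m)+(m-t)t=0$. If $m+T\ge L$, we may take
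$\sigma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $G$ be optimal, and let $\bar G$ be the envelope of the zero line, the support
line $\Lambda$ of $z$ and the limit line:
\[
\bar C_k=\max\{\,0,\ \Lambda(k),\ N-(n-k)L\,\}.
\]
All three lie below $G$. Hence $\bar C_k\le C_k$ for all $k$, with $\bar C_0=0$ and
$\bar C_n=N$.

We claim that $\sum_{y\in W}z_{i(y)}\ge m\bar z_j$ in every round $j$. This is
trivial if $\bar z_j=0$. Otherwise $\Lambda$ is not active at $j-1$, and by
Lemma~\ref{lem:gap} it suffices to show $\sum_{y\in W}\delta_T(y)\ge0$. If the zero
line is active at $j-1$, then every $\delta_T(y)\ge0$, because $\bar C_{j-1}=0$ and
$i(y)\le j$. If the limit line is active, then $m=L$ and Lemma~\ref{lem:avg}
applies. This proves the claim. By AM--GM, $\sum_{y\in W}p_{i(y)}\ge m\bar p_j$.
Summing over $j$ gives $\Rev(G)\ge\Rev(\bar G)$, so $\bar G$ is optimal.

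Items 1--3 hold for $\bar G$ because the slopes are $0,T,L$. For item 4, let
$\bar g_i\ge T$. By \eqref{eq:slope}, the limit line or $\Lambda$ is active at $i$.
In the first case all later rounds use $L$. In the second, $\bar g_i=T$ and
$\bar z_i=\bar z_{i+1}=0$.

For item 5, suppose that $\bar z_i=0$, $\bar g_i<T$, and two rounds use more than
$T$. Then $\bar g_n\ge\bar g_{n-1}>T$, so $\bar p_n>p_{\min}$. Moving one unit from
round $n$ to round $i$ changes none of $\bar p_1,\dots,\bar p_n$ and saves
$\bar p_n-p_{\min}$, contradicting optimality.
\end{proof}

\section{The Two Target Mechanism}
\label{sec:two}

We now apply the two lemmas to the two target mechanism. The structured
strategies of \cite{bff} are the following.

\begin{definition}
The class $\mathcal G_S$ consists of the feasible strategies made of three
consecutive, possibly empty, blocks
\[
(T_\ell,\dots,T_\ell,\,T_\ell+e_\ell),\qquad
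(T_h,\dots,T_h,\,T_h+e_h),\qquad (L,\dots,L),
\]
with $0\le e_\ell<T_h-T_\ell$ and $0\le e_h<L-T_h$.
\end{definition}

Their constant is
\[
c:=\frac{\lambda L}{\theta+e^{\lambda L-\theta}-1},\qquad
\lambda:=a+b,\qquad \theta:=aT_\ell+bT_h=\frac1{A_\ell}+\frac1{A_h}.
\]
Ours is
\[
\rho:=\frac1L\sum_{x=0}^{L-1}e^{a\sigma(x)},\qquad
\sigma(x):=\begin{cases}0,&x<T_\ell+T_h,\\ x-T_\ell,&x\ge T_\ell+T_h.\end{cases}
\]

\begin{theorem}\label{thm:two}
In the two target mechanism, suppose that $\ell_1=h_1=0$ and $U\ge T_\ell$. Then
each $G\in\mathcal G$ admits a strategy $\bar G\in\mathcal G_S$ with
\[
\Rev(\bar G)\ \le\ \rho\,\Rev(G)\ \le\ \frac1c\,\Rev(G).
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ be the support line of $h$, and let $\bar G$ be the envelope given by
\[
\bar C_k=\max\{\,kT_\ell,\ \Lambda(k),\ N-(n-k)L\,\}.
\]
The last two lines lie below $G$, and $nT_\ell\le N$, so $\bar C_0=0$ and
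$\bar C_n=N$. The slopes are $T_\ell,T_h,L$, so $\bar G\in\mathcal G_S$. We claim
that in every round $j$,
\begin{equation}\label{eq:round}
m\bar p_j\ \le\ \sum_{y\in W}p_{i(y)}\,e^{a\sigma(x(y))}.
\end{equation}

If the line $kT_\ell$ is active at $j-1$, then all earlier rounds use $T_\ell$, so
$\bar p_j=p_{\min}$ and \eqref{eq:round} is trivial. Assume it is not. By
\eqref{eq:slope}, $m\ge T_h$ and that line is not active at $j$ either. Thus
$\bar C_{j-1}\le C_{j-1}$ and $\bar C_j\le C_j$, as Lemma~\ref{lem:avg} requires.

The backlog $\bar\ell$ is never truncated, since every $\bar g_k\ge T_\ell$. So
\eqref{eq:gap} holds for $\ell$. As $m\ge T_h$, Lemma~\ref{lem:avg} applies with
$T=T_\ell$ and our $\sigma$, and gives
\[
\sum_{y\in W}\bigl(\ell_{i(y)}+\sigma(x(y))\bigr)\ \ge\ m\bar\ell_j .
\]
The other backlog needs no surcharge:
\[
\sum_{y\in W}h_{i(y)}\ \ge\ m\bar h_j .
\]
This is trivial if $\bar h_j=0$. Otherwise $\Lambda$ is not active at $j-1$, so the
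limit line is. Then $m=L$, and the inequality follows from Lemmas~\ref{lem:gap}
and~\ref{lem:avg}. Adding the two inequalities with weights $a$ and $b$ and
applying AM--GM proves \eqref{eq:round}.

Now sum \eqref{eq:round} over $j$ and group the units by their round in $G$:
\[
\Rev(\bar G)\ \le\ \sum_{i=1}^n p_i\sum_{x=0}^{g_i-1}e^{a\sigma(x)}
\ \le\ \rho\sum_{i=1}^np_ig_i\ =\ \rho\,\Rev(G).
\]
The second inequality holds because $\sigma$ is non-decreasing and $g_i\le L$.

Finally, $\lambda x-\theta=a(x-T_\ell)+b(x-T_h)$, so
$a\sigma(x)\le[\lambda x-\theta]_+$. The right side is non-decreasing in $x$, and
therefore
\[
\rho\ \le\ \frac1L\int_0^Le^{[\lambda x-\theta]_+}\,dx
\ =\ \frac{\theta+e^{\lambda L-\theta}-1}{\lambda L}\ =\ \frac1c .\qedhere
\]
\end{proof}

The factor $\rho$ does not involve $A_h$. It equals $1$ when $L\le T_\ell+T_h$.
Otherwise, comparing the sum with an integral gives
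\begin{equation}\label{eq:rho}
\rho\ \le\ \frac{T_\ell+T_h}{L}+\frac{e^{a(L-T_\ell)}-e^{aT_h}}{aL}.
\end{equation}

\begin{example}
The running example of \cite{bff}, modeled on Robinhood Chain, has $L=192$,
$T_\ell=10$ and $T_h=60$ million gas per round, with $A_\ell=86{,}400$ and
$A_h=12$. Here $1/c\approx1.067$, while \eqref{eq:rho} gives $\rho<1.0001$. So,
for empty initial backlogs and $U\ge T_\ell$, the cheapest strategy in
$\mathcal G_S$ is within $0.01\%$ of the true minimum revenue.
\end{example}

\section{Conclusion}

Both main theorems of \cite{bff} follow from comparing a strategy with the
envelope of three lines. For the gas in a full round of the envelope, the original
strategy pays at least as much on average. With two targets, a loss can arise only
from the slow backlog, in rounds where the envelope stays below the gas limit.
The class $\mathcal G_S$ is unchanged, so the parameter selection procedure of
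\cite{bff} can be used as it stands, with $\rho$ in place of $1/c$.

\appendix

\section{The Two Target Mechanism with Large Targets}
\label{app}

The same lemmas give the exact result in the appendix of \cite{bff}.

\begin{theorem}
In the two target mechanism, suppose that $L\le T_\ell+T_h$, and allow any $U$ and
any initial backlogs as in Section~\ref{sec:prelim}. Then some optimal strategy is
non-decreasing and has at most one entry in each of the open intervals
$(0,T_\ell)$, $(T_\ell,T_h)$ and $(T_h,L)$.
\end{theorem}

\begin{proof}
Let $G$ be optimal, and let $\bar G$ be the envelope of the zero line, the support
lines of $\ell$ and $h$, and the limit line. It has the stated shape, and
$\bar C_k\le C_k$ for all $k$.

Fix a round $j$, and let $z$ be either backlog, with target $T$. We claim that
$\sum_{y\in W}z_{i(y)}\ge m\bar z_j$. We may assume $\bar z_j>0$. Then
\eqref{eq:gap} holds by Lemma~\ref{lem:gap}, and the support line of $z$ is not
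active at $j-1$. If the zero line is active there, every $\delta_T(y)\ge0$, as in
Section~\ref{sec:single}. Otherwise $m$ is at least the other target by
\eqref{eq:slope}. Then $m+T\ge T_\ell+T_h\ge L$, and Lemma~\ref{lem:avg} gives the
claim.

Adding the two inequalities with weights $a$ and $b$ and applying AM--GM gives
$\sum_{y\in W}p_{i(y)}\ge m\bar p_j$. Summing over $j$ shows that $\bar G$ is
optimal.
\end{proof}

\end{document}
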